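# A short proof for the two-phase lifted facets of the mixed-integer knapsack polyhedron

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of Atamtürk's theorems on the knapsack inequalities obtained by lifting, in two phases, a simple mixed-integer rounding inequality that cuts off a fractional vertex. The proof inverts the superadditive function used in the second phase: the inverse is a sum of three terms that are plainly subadditive. We obtain validity, and we obtain facets under the original coefficient conditions when some continuous variable can relax the constraint without limit. Two assertions of the original theorems are false as printed. They concern a condition for exact lifting and the case with no such continuous variable. We give counterexamples and prove corrected versions.

**Key words.** Mixed-integer programming – knapsack sets – lifting – superadditivity

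## 1. Introduction

Our subject is the convex hull of the *mixed-integer knapsack set*

$$K=\{(x,w)\in\mathbb Z_+^I\times\mathbb R_+^C:\ ax+w(C^+)-w(C^-)\le b,\ \ x\le u,\ \ w\le v\},$$

where $(C^+,C^-)$ is a partition of $C$ and $w(S)=\sum_{i\in S}w_i$. The data are rational, the $a_i$ have arbitrary signs, and upper bounds may be infinite.

Atamtürk [1, Theorems 4 and 6] obtained two classes of facets of $conv(K)$ by lifting a simple mixed-integer rounding (MIR) inequality [9], first with the integer variables of one sign and then with the others. These inequalities, also treated in [3], generalize those of Marchand and Wolsey [8]. For each class, the proof in [1] uses exchange arguments to show that optimal solutions of the lifting problem vary monotonically. It then derives a nine-case formula for a lifting function, and a further case analysis gives superadditivity.

Two later approaches are close to ours. Atamtürk and Günlük [4] recover the inequalities by *mingling*, which rewrites the constraint with the help of the bounds and then rounds it. Atamtürk and Kianfar [5] extend that procedure and its facet conditions. Li, Wang, Chen and Dai [7] carry the lifting approach over to concave constraints on bounded variables. They enclose the lifting function between those of a restriction and a relaxation, as we do, and work with closed-form optimal solutions and generalizations of the special functions of [1].

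We compute the *inverse* of the lifting function. It is given by a pure integer knapsack problem with only two distinct weights, which can be solved by inspection. One formula then yields the coefficients, their superadditivity and the range in which they are exact. The argument needs no monotonicity of optimal solutions, no comparison of linear pieces and no mingling. It does not even need superadditivity of the first lifting function. The second class follows from the first by a reflection. No outside result is used.

Several ingredients are known. Lemma 1 is the standard superadditive lifting argument [2, 6, 11]. The elimination of small coefficients in Lemma 4 and the subadditivity of sorted partial sums both occur in [1]. Exchanging the objective and the constraint of a lifting problem is an idea used by Zemel [12]. The link between subadditive functions and their inverses is classical (see [10]), and symmetry through the slack variable is used in [4].

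Two parts of the statements in [1] cannot be proved, because they are false.

1. The last of the listed conditions for using the exact lifting function can give an invalid inequality (Example 2). It is correct with the set $J^{++}$ of [1] in place of $I^{++}$, and with $J^{--}$ in place of $I^{--}$.
2. The facet claim for the first class can fail when $C^-=\emptyset$ (Example 3). Proposition 3 restores it under a size condition on the coefficients.

Section 2 sets up the lifting problems. Section 3 proves the theorems, and Section 4 deals with the two exceptions.

As in [1], $conv(K)$ is full-dimensional and $v_i=\infty$ for $i\in C^-$. Finite $u_i$ are integers. We assume $a_i\ne0$, since a variable with $a_i=0$ splits off as a factor of $K$. The inequalities of [1] also involve a set $U$ of complemented variables. Replacing $x_i$ by $u_i-x_i$ for $i\in U$ gives another set of the form $K$, so we take $U=\emptyset$. We write $\alpha^+=\max\{\alpha,0\}$.

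## 2. Preliminaries

The idea can be seen on an instance taken from [1].

*Example 1.* Let $3x_1+10x_2-4x_3-y\le7$ with $x\in\mathbb Z_+^3$ and $y\ge0$. We claim that $2x_1+7x_2-3x_3-y\le4$. If $x_1+3x_2\ge3+x_3$, subtract this inequality from the constraint. Otherwise $x_1+3x_2\le2+x_3$. Then $x_2\le\lceil x_3/3\rceil\le x_3$, and so $2x_1+7x_2=2(x_1+3x_2)+x_2\le4+3x_3$. The second case is a pure integer problem whose right-hand side is then rounded. Lemmas 3 and 4 do the same in general. □

### 2.1. The restriction and its MIR inequality

Fix $\ell\in I$ and $S\subseteq C^+$ with $v(S)<\infty$. Put

$$d=b-v(S),\qquad y=w(C^-)+v(S)-w(S).$$

Every point of $K$ gives a point of

$$X=\{(x,y)\in\mathbb Z_+^I\times\mathbb R_+:\ ax-y\le d,\ x\le u\}.$$

Conversely, $(x,y)\in X$ comes from a point of $K$ if $C^-\ne\emptyset$ or $y\le v(S)$: set $w_i=0$ on $C^+\setminus S$ and choose the other $w_i$ to produce $y$.

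Except in Section 3.2, let $c=a_\ell>0$. We work in the setting of [1, Section 2.3], where the restriction to $(x_\ell,y)$ has a fractional vertex:

$$0<d<cu_\ell,\qquad d/c\notin\mathbb Z. \tag{A}$$

Thus $d=(\eta-1)c+r$ with $0<r<c$ and an integer $1\le\eta\le u_\ell$. The inequality to be lifted is

$$(c-r)x_\ell-y\le\pi_0,\qquad\text{where }\ \pi_0=d-\eta r=(\eta-1)(c-r). \tag{1}$$

Let $K_\ell$ be the restriction of $K$ in which all integer variables other than $x_\ell$ are zero. Let $I^+$ and $I^-$ consist of the indices $i\ne\ell$ with $a_i>0$ and $a_i<0$, respectively.

### 2.2. Lifting functions

Let $\ell\in R\subseteq I$, let $\pi\in\mathbb Q^R$ with $\pi_\ell=c-r$, and put $\sigma_i=a_i-\pi_i$. For $Z\subseteq\mathbb Z^R$ define

$$L_Z(\alpha)=\pi_0-\max\{\pi x-y:\ ax-y\le d-\alpha,\ x\in Z,\ y\ge0\}.$$

The best choice of $y$ is $(ax-d+\alpha)^+$. Hence

$$L_Z(\alpha)=\min_{x\in Z}\ \max\{\pi_0-\pi x,\ \ \alpha+\sigma x-\eta r\}. \tag{2}$$

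By rationality, the values in (2) form a closed discrete set. So the minimum is attained whenever they are bounded below, in particular when $\sigma x\ge0$ on $Z$.

The five functions of [1] are instances of $L_Z$. In the last four, $\pi_i=\Phi(a_i)$ for $i\in R\setminus\{\ell\}$.

| function | $R$ | constraints defining $Z$ | domain |
|---|---|---|---|
| $\Phi$ | $\{\ell\}$ | $0\le x_\ell\le u_\ell$ | $\mathbb R$ |
| $\Omega$ | $\{\ell\}\cup I^+$ | $0\le x\le u$ | $\mathbb R_-$ |
| $\omega$ | $\{\ell\}\cup I^+$ | the same, without $x_\ell\le u_\ell$ | $\mathbb R_-$ |
| $\Gamma$ | $\{\ell\}\cup I^-$ | $0\le x\le u$ | $\mathbb R_+$ |
| $\gamma$ | $\{\ell\}\cup I^-$ | the same, without $x_\ell\ge0$ | $\mathbb R_+$ |

Clearly $\omega\le\Omega$ and $\gamma\le\Gamma$.

**Lemma 1.** *Let $(F,N)$ be $(\Omega,I^-)$ or $(\Gamma,I^+)$, and let $R=I\setminus N$. Let $f\le F$ be real-valued and superadditive on the domain of $F$, with $f(0)=0$. Then*

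$$\sum_{i\in R}\pi_ix_i+\sum_{i\in N}f(a_i)x_i-y\le\pi_0$$

*is valid for $X$, and hence for $K$. It defines a facet of $conv(K)$ if $C^-\neq\emptyset$, (1) defines a facet of $conv(K_\ell)$, and $f(a_i)=F(a_i)$ for all $i\in N$.*

*Proof.* For $(x,y)\in X$ and $\alpha=\sum_{i\in N}a_ix_i$,

$$\sum_{i\in N}f(a_i)x_i\le f(\alpha)\le F(\alpha)\le\pi_0-\sum_{i\in R}\pi_ix_i+y.$$

For the facet claim, $K_\ell$ is full-dimensional, so it contains $|C|+1$ affinely independent tight points. For each $i\in R\setminus\{\ell\}$, take an optimal solution of the problem defining $\Phi(a_i)$ and set $x_i=1$. Then, for each $i\in N$, do the same with $F(a_i)$. These points of $X$ are tight and come from points of $K$. Each is the first in the list with $x_i\ne0$. This gives $|I|+|C|$ affinely independent tight points. □

### 2.3. The first-phase coefficients

**Lemma 2.** *For $\alpha\ge0$ and $k=\min\{\lfloor\alpha/c\rfloor,\eta-1\}$,*

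$$\Phi(\alpha)=\max\{k(c-r),\ \alpha-(k+1)r\}.$$

*Proof.* With $j=\eta-1-x_\ell$, the two terms in (2) are $j(c-r)$ and $\alpha-(j+1)r$, and $j=k$ is allowed. If $j<k$, the second term is at least $\alpha-kr$. If $j>k$, then $\alpha<(k+1)c$ and the first term is at least $(k+1)(c-r)$. In both cases this is at least the value at $j=k$. □

In particular $\Phi(c)=c-r$. For $i\in I^+$, the numbers $\pi_i=\Phi(a_i)$ and $\sigma_i$ are nonnegative, and

$$\pi_i=0\ \text{ if } a_i\le r,\qquad\qquad \sigma_i=\eta r\ \text{ if } a_i\ge d. \tag{3}$$

Moreover, if $a_i<\eta c$, there is an integer $q_i\ge0$ with

$$\pi_i\le q_i(c-r),\qquad \sigma_i\ge q_ir. \tag{4}$$

Indeed, here $kc\le a_i<(k+1)c$. Take $q_i=k$ if the first term in Lemma 2 is the maximum, and $q_i=k+1$ otherwise.

## 3. Facets of $conv(K)$

### 3.1. Case 1: $a_\ell>0$

#### 3.1.1. The first class

Let $R=\{\ell\}\cup I^+$. For $Z\subseteq\mathbb Z_+^R$ containing $0$, and for $\lambda\ge0$, define

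$$B_Z(\lambda)=\sup\{\pi x-\pi_0:\ x\in Z,\ \sigma x<\eta r+\lambda\}.$$

**Lemma 3.** *For $t,\lambda\ge0$,*

$$t+L_Z(-t)\ge\lambda\iff\lambda+B_Z(\lambda)\le t. \tag{5}$$

*If $B_Z$ is subadditive and $B_Z(0)=0$, then $L_Z$ is superadditive on $\mathbb R_-$ and $L_Z(0)=0$.*

*Proof.* By (2),

$$h(t):=t+L_Z(-t)=\min_{x\in Z}\max\{t+\pi_0-\pi x,\ \sigma x-\eta r\}.$$

So $h(t)\ge\lambda$ exactly when every $x\in Z$ with $\sigma x-\eta r<\lambda$ satisfies $t+\pi_0-\pi x\ge\lambda$. This is (5).

Let $B_Z(0)=0$. As $B_Z$ is nondecreasing, (5) gives $0\le h(t)\le t$, so $h(0)=0$. For $\lambda_1=h(t_1)$ and $\lambda_2=h(t_2)$, subadditivity and (5) give

$$\lambda_1+\lambda_2+B_Z(\lambda_1+\lambda_2)\le\lambda_1+B_Z(\lambda_1)+\lambda_2+B_Z(\lambda_2)\le t_1+t_2.$$

By (5) again, $h(t_1+t_2)\ge h(t_1)+h(t_2)$. The linear term $t$ does not affect superadditivity. □

Let $J=\{i\in I^+:a_i\ge\eta c\}$ and $\delta_i=a_i-\eta c$. For $j\in\mathbb Z_+$ put

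$$\Delta(j)=\max\Big\{\sum_{i\in J}\delta_ix_i:\ x\in\mathbb Z_+^J,\ x\le u,\ x(J)\le j\Big\}.$$

This is the sum of the $\min\{j,u(J)\}$ largest $\delta_i$, where $\delta_i$ is listed $u_i$ times. It is nondecreasing. It is subadditive, because a selection of at most $j_1+j_2$ units splits into selections of at most $j_1$ and $j_2$ units. Ceilings are subadditive too, so

$$B(\lambda)=(c-r)\Big\lceil\frac\lambda r\Big\rceil+\Delta\Big(\Big\lceil\frac\lambda{\eta r}\Big\rceil\Big) \tag{6}$$

is nondecreasing and subadditive, with $B(0)=0$.

Let $Z_\omega$ and $Z_\Omega$ be the sets defining $\omega$ and $\Omega$. Let $Z_J$ consist of the points of $Z_\Omega$ that vanish on $I^+\setminus J$. Put

$$\kappa=\eta u(J)+u_\ell-\eta+1,\qquad m=\sum_{i\in J}a_iu_i+(u_\ell-\eta+1)c.$$

These two numbers are both finite or both infinite.

**Lemma 4.** *$B_{Z_\omega}=B$ and $B_{Z_J}=\min\{B,B(\kappa r)\}$, where the second term is omitted if $\kappa=\infty$.*

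*Proof.* For $i\in I^+\setminus J$, replace each unit of $x_i$ by $q_i$ units of $x_\ell$. This keeps $x$ in $Z_\omega$ and, by (4), neither lowers $\pi x$ nor raises $\sigma x$. So we may assume that $x$ vanishes on $I^+\setminus J$. With $n=x_\ell+\eta x(J)$, (3) gives

$$\sigma x=rn,\qquad \pi x-\pi_0=(c-r)(n-\eta+1)+\sum_{i\in J}\delta_ix_i. \tag{7}$$

Let $k=\lceil\lambda/r\rceil$. The constraint $\sigma x<\eta r+\lambda$ reads $n\le\eta-1+k$. It implies $x(J)\le\lceil k/\eta\rceil=\lceil\lambda/(\eta r)\rceil$. Hence $\pi x-\pi_0\le B(\lambda)$.

Equality is attained by taking the best $j=\min\{\lceil k/\eta\rceil,u(J)\}$ units from $J$ and $x_\ell=\eta-1+k-\eta j\ge0$. This proves the first claim.

The point just constructed lies in $Z_J$ whenever $k\le\kappa$. Indeed, $x_\ell\le\eta-1$ if $j=\lceil k/\eta\rceil$, and $x_\ell=u_\ell-(\kappa-k)$ if $j=u(J)$ and $\kappa<\infty$. For $k=\kappa$ it has $x_\ell$ and all $x_i$, $i\in J$, at their upper bounds, so it maximizes $\pi x$ over all of $Z_J$. This proves the second claim. □

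**Proposition 1.**

1. *$\omega$ is superadditive, $\omega(0)=0$, and for $t\ge0$*
$$\omega(-t)=-t+\max\{\lambda\ge0:\ \lambda+B(\lambda)\le t\}. \tag{8}$$
2. *$\omega(-t)=\Omega(-t)$ for $0\le t\le m$.*
3. *$\Omega$ is superadditive, with $\Omega(0)=0$, in each of these cases: (a) $m=\infty$; (b) $\eta=1$; (c) no $i\in I^+$ has $r<a_i<\eta c$.*

*Proof.* 1. Combine Lemmas 3 and 4.

2. We have $\omega\le\Omega\le L_{Z_J}$. If $m=\infty$, the outer functions coincide by Lemma 4 and (5). Otherwise $\kappa r+B(\kappa r)=\kappa c+\sum_{i\in J}\delta_iu_i=m$. So for $t\le m$ the right-hand condition in (5) fails for both $Z_\omega$ and $Z_J$ when $\lambda>\kappa r$, and it is the same condition for both when $\lambda\le\kappa r$. Hence $\omega(-t)=L_{Z_J}(-t)$.

3. Case (a) follows from parts 1 and 2. In the other cases, set to zero all $x_i$ with $i\in I^+$ and $a_i\le r$. By (3) nothing is lost.

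In case (c) this gives $\Omega=L_{Z_J}$, and $\min\{B,B(\kappa r)\}$ is subadditive because $B$ is nonnegative and subadditive.

In case (b), $d=r$ and $\pi_0=0$, and every remaining variable has $\sigma_i=r$. So $B_{Z_\Omega}(\lambda)$ is the best $\pi$-value of at most $\lceil\lambda/r\rceil$ units, which is subadditive for the same reason as $\Delta$. Lemma 3 applies in both cases. □

Lemma 1, applied with $f=\omega$ or $f=\Omega$, now gives the main theorem.

**Theorem 1** (cf. [1, Theorem 4]). *Let $a_\ell>0$ and assume (A). Then*

$$(c-r)x_\ell+\sum_{i\in I^+}\Phi(a_i)x_i+\sum_{i\in I^-}\omega(a_i)x_i+w(S)-w(C^-)\le b-\eta r \tag{9}$$

*is valid for $K$. In cases (a)–(c) of Proposition 1, it remains valid with $\Omega$ in place of $\omega$.*

*Suppose also that $C^-\ne\emptyset$ and that (1) defines a facet of $conv(K_\ell)$. Then (9) defines a facet of $conv(K)$ if $a_i\ge-m$ for all $i\in I^-$. In cases (a)–(c), the version with $\Omega$ defines a facet without this condition.*

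*Remark 1.* In the notation of [1], $J=J^{++}$ and $m=-\bar m_{J^{++}}$. Cases (b) and (c) are conditions (ii) and (iii) of [1, Proposition 2]. Case (a) comprises condition (i) and the corrected condition (iv).

The piecewise linear form of $\omega$ can be read off from (8). With $A_k=kc+\Delta(\lceil k/\eta\rceil)$, the function $t+\omega(-t)$ has slope one on the intervals $[A_k-r,A_k]$, $k\ge1$, and slope zero elsewhere.

#### 3.1.2. The second class

Put

$$\eta'=u_\ell-\eta+1,\qquad J'=\{i\in I^-:-a_i\ge\eta'c\},\qquad m'=\eta c-\sum_{i\in J'}a_iu_i.$$

In [1], $J'$ and $m'$ are called $J^{--}$ and $\bar m_{J^{--}}$.

**Proposition 2.** *The function $\gamma$ is superadditive, $\gamma(0)=0$, and $\gamma(t)=\Gamma(t)$ for $0\le t\le m'$. The function $\Gamma$ is superadditive, with $\Gamma(0)=0$, in each of these cases: (a′) $m'=\infty$; (b′) $\eta=u_\ell$; (c′) no $i\in I^-$ has $c-r<-a_i<\eta'c$.*

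*Proof.* First let $u_\ell<\infty$. Consider the data $a'_\ell=c$, $a'_i=-a_i$ for $i\ne\ell$, and $d'=cu_\ell-d$, with the same bounds. They satisfy (A), with parameters $\eta'$ and $r'=c-r$.

Put $x'_\ell=u_\ell-x_\ell$, and put $x'_i=x_i$ and $\pi'_i=\pi_i-a_i$ for $i\ne\ell$. Substitution gives

$$\pi'_0-\pi'x'=\sigma x-\eta r,\qquad \sigma'x'-\eta'r'=\pi_0-\pi x.$$

So the two terms of (2) change places, and $L_Z(\alpha)=\alpha+L'_{Z'}(-\alpha)$, where $Z'$ is the image of $Z$.

Taking $R=\{\ell\}$ gives $\Phi(\alpha)=\alpha+\Phi'(-\alpha)$. Thus $\pi_i=\Phi(a_i)$ corresponds to $\pi'_i=\Phi'(a'_i)$. Taking $R=\{\ell\}\cup I^-$ then gives

$$\Gamma(t)=t+\Omega'(-t),\qquad\gamma(t)=t+\omega'(-t).$$

The claims are now Proposition 1 for the primed data. Formula (8) also gives $\gamma$ explicitly and shows that $\gamma\ge0$.

If $u_\ell=\infty$, replace it by a large integer $M$. The minima defining $\Phi(a_i)$ are attained, so the $\pi_i$ are unchanged for large $M$. So are $J'=\emptyset$, $m'=\eta c$ and the truth of (a′)–(c′). As $M\to\infty$, the corresponding nonnegative functions decrease pointwise to $\gamma$ and $\Gamma$. All claims pass to the limit. □

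Lemma 1 again yields the theorem.

**Theorem 2** (cf. [1, Theorem 6]). *Let $a_\ell>0$ and assume (A). Then*

$$(c-r)x_\ell+\sum_{i\in I^-}\Phi(a_i)x_i+\sum_{i\in I^+}\gamma(a_i)x_i+w(S)-w(C^-)\le b-\eta r \tag{10}$$

*is valid for $K$. In cases (a′)–(c′), it remains valid with $\Gamma$ in place of $\gamma$.*

*Suppose also that $C^-\ne\emptyset$ and that (1) defines a facet of $conv(K_\ell)$. Then (10) defines a facet of $conv(K)$ if $a_i\le m'$ for all $i\in I^+$. In cases (a′)–(c′), the version with $\Gamma$ defines a facet without this condition.*

### 3.2. Case 2: $a_\ell<0$

**Theorem 3** (cf. [1, Theorems 7 and 8]). *Let $a_\ell<0$, and let the data $(-a,-d)$ satisfy (A), with parameters $\eta$ and $r$. Let $\hat\pi$ be the coefficient vector of $x$ in an inequality of Theorem 1 or 2 for these data. Then*

$$\sum_{i\in I}(a_i+\hat\pi_i)x_i+w(S)-w(C^-)\le v(S)-\eta r$$

*is valid for $K$. It defines a facet of $conv(K)$ if $C^-\ne\emptyset$, its restriction defines a facet of $conv(K_\ell)$, and $(-a,-d)$ meets the corresponding coefficient condition of Theorem 1 or 2.*

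*Proof.* The substitution $\hat y=d+y-ax$ maps $X$ bijectively onto the set of the same form with data $(-a,-d)$. It turns $\hat\pi x-\hat y\le-d-\eta r$ into the stated inequality. Since it leaves $x$ unchanged, it also carries over the tight points constructed in Lemma 1. □

## 4. Special cases

Here again $a_\ell>0$ and (A) holds.

### 4.1. Coefficients between $d$ and $\eta c$

Condition (iv) of [1, Proposition 2] asks only for some $i\in I^+$ with $a_i\ge d$ and $u_i=\infty$. Our case (a) asks for $a_i\ge\eta c$. The difference matters.

*Example 2.* Consider $3x_1+8x_2-5x_3-y\le7$, with $x_1\le3$ and no other upper bounds. For $\ell=1$ we have $\eta=3$, $r=1$ and $\Phi(8)=5$, and condition (iv) holds for $x_2$. The maximum of

$$2x_1+5x_2-(3x_1+8x_2-12)^+$$

is $6$ for $x_2=0$, is $7$ for $x_2=1$, and is at most $6$ for $x_2\ge2$. So $\Omega(-5)=4-7=-3$, and [1, Theorem 4] would give

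$$2x_1+5x_2-3x_3-y\le4.$$

The feasible point $x=(3,1,2)$, $y=0$ violates this inequality.

The reflected instance $3x_1-8x_2+5x_3-y\le2$, $x_1\le3$, refutes the use of condition (iii) of [1, Proposition 3] in the same way. It gives $x_1-3x_2+2x_3-y\le0$, which is violated by $x=(0,1,2)$, $y=0$. □

*Remark 2.* The facet argument of Lemma 1 uses only validity and exactness of the coefficients. So, if $C^-\neq\emptyset$ and (1) defines a facet of $conv(K_\ell)$, the inequality with $\Omega$ or $\Gamma$ defines a facet in every instance in which it is valid.

*Remark 3.* Inversion also computes $\Omega$ in the setting of [1, Theorem 3], where every $i\in I^+$ has $a_i\le r$ or $a_i\ge d$. Let $D=\{i\in I^+:a_i\ge d\}$ and $k=\min\{\lceil\lambda/r\rceil,\ \eta u(D)+u_\ell-\eta+1\}$. Then

$$B_{Z_\Omega}(\lambda)=(c-r)k+\max\Big\{\sum_{i\in D}\delta_ix_i:\ x\in\mathbb Z_+^D,\ x\le u,\ \ 0\le\eta-1+k-\eta x(D)\le u_\ell\Big\}.$$

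To see this, note that (7) holds with $D$ in place of $J$. While $n<\eta-1+k$, we can raise $n$ by one without loss. Either increase $x_\ell$, or, if $x_\ell=u_\ell$, trade $\eta-1$ of its units for one unit of some $i\in D$, which gains $a_i-d\ge0$. The remaining maximum is found by sorting the $\delta_i$, and (5) gives $\Omega$.

### 4.2. The case $C^-=\emptyset$

Now $y\le v(S)$ on $K$, so a tight point of $X$ need not come from $K$.

*Example 3.* Consider $2x_1+3x_2-6x_3+w\le2$ with $x_1\le1$ and $w\le1$. Take $\ell=1$ and let $S$ consist of the variable $w$. Then $\eta=r=1$ and $m=\infty$, and (1) is the facet $x_1+w\le1$ of $conv(K_\ell)$. Inequality (9) is

$$x_1+2(x_2-2x_3)+w\le1.$$

The constraint forces $x_2-2x_3\le0$. Tightness, together with $x_1+w\le2$, forces $x_2-2x_3\ge0$. So the face satisfies the additional equation $x_2=2x_3$. It is not a facet, although $conv(K)$ is full-dimensional. □

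When $C^-=\emptyset$, [1] lowers $u_\ell$ to at most $\lfloor b/c\rfloor$. We keep $u_\ell$, because the lowered bound need not hold on $K$. We retain only the requirement $\eta c\le b$, which is what (A) imposes under that convention.

**Proposition 3.** *Let $C^-=\emptyset$ and $\eta c\le b$. Then the facet statements of Theorem 2 remain true. So do those of Theorem 1, provided that $a_i\le b$ for all $i\in I^+$.*

*Proof.* The set $K_\ell$ is still full-dimensional. So it suffices to choose the optimal solutions in Lemma 1 with $y\le v(S)$. Note that $v(S)=b-d\ge c-r$.

An optimal solution with $y>c-r$ has $x_\ell=0$. Otherwise, lowering $x_\ell$ by one and $y$ by $\min\{y,c\}$ would improve it. Hence optimal solutions for $\Phi(a_i)$ have $y\le\max\{c-r,a_i-d\}$, which is at most $v(S)$ for every $i$ lifted in the first phase.

For $\Omega(a_j)$, choose an optimal solution with $x(I^+)$ least, and suppose that $y>v(S)$. Then $x_\ell=0$ and $ax>0$, so $x_i\ge1$ for some $i\in I^+$. By Lemma 2,

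$$\pi_i=k(c-r)+e,\qquad e=(a_i-kc-r)^+\le\max\{c-r,a_i-d\}<y.$$

Lower $x_i$ by one and $y$ by $e$, and set $x_\ell=k$. This preserves feasibility and the objective value, contradicting the choice of solution.

For $\Gamma(a_j)$, choose an optimal solution with $y$ least, and suppose that $y>v(S)$. Then $x_\ell=0$ and $a_j+\sum_{i\in I^-}a_ix_i>b$. Since $K$ has a point with $x_j\ge1$, some $i\in I^-$ has $x_i<u_i$.

Let $(\xi,e)$ be an optimal choice of $(x_\ell,y)$ for $\Phi(a_i)$. We may assume $e<c-r$, because if $e=c-r$ then $(\xi-1,0)$ is also optimal. Also $\xi\ge\eta$, because $x_\ell=\eta$ gives a value above $\pi_0$ and smaller $x_\ell$ do not.

Raise $x_i$ by one, set $x_\ell=\xi-\eta$, and lower $y$ by $c-r-e$. The objective changes by $\pi_i+(c-r)\xi-e-\pi_0=0$. The left-hand side of the constraint changes by $a_i+c\xi-e-d\le0$. This contradicts the minimality of $y$. □

## 5. Concluding remarks

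The two-phase lifting theorems rest on the equivalence (5) and the formula (6). After the first phase, a variable is either dominated by copies of $x_\ell$ or has weight exactly $\eta r$. The inverse lifting problem is therefore solved by rounding and sorting, and both operations preserve subadditivity. Example 2 shows where this stops: the bound on $x_\ell$ can force the use of a variable with $\delta_i<0$.

Lemma 3 does not depend on the particular form of the first-phase coefficients. It may also be useful for lifting from restrictions with several integer variables.
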